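\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{intro_theo}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}

\title{Locally Repairable Codes: The Distance Bound\\ by a One-Step Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a file of size $M$ is encoded in $n$ symbols of size $\alpha$, and that each symbol is a function of at most $r$ others.
Papailiopoulos and Dimakis proved that such a code, linear or not, has distance at most $n-\lceil M/\alpha\rceil-\lceil M/(r\alpha)\rceil+2$.

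We prove this theorem in one paragraph.
Shortening the code on a single repair group, padded to $r+1$ symbols, gives another locally repairable code for which the bound has exactly the same value.
The theorem is therefore its own induction hypothesis, and its base case is the Singleton bound.
This simplifies the shortening proof of Forbes and Yekhanin.
We also include a short proof of the known fact that the bound, when positive, is attained if $r+1$ divides $n$ and the field is large enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A storage system that uses an erasure code must survive many simultaneous node failures, but most of its repairs concern a single node.
The first requirement is measured by the {\it distance} of the code.
The cost of the second can be measured by its {\it locality}, the number of nodes contacted to rebuild a lost one.
Codes with small locality have been implemented in Windows Azure~\cite{azure} and in Hadoop~\cite{xoring}.

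Small locality costs distance.
Gopalan {\it et al.}~\cite{GHSY} determined this cost for scalar linear codes.
Papailiopoulos and Dimakis~\cite{PD} extended the bound to nonlinear and vector codes, and showed that it is tight over large fields when $r+1$ divides $n$.

The bound has been proved several times.
The proofs in~\cite{GHSY,PD} grow a set of symbols in a loop, track its size and its rank or entropy, count the iterations, and distinguish two ways in which the loop can end; see~\cite{GRS} for a textbook treatment of the greedy approach.
Cadambe and Mazumdar~\cite{CM} build a union of $t$ padded repair groups, show that $t$ of its symbols are jointly redundant, and then shorten the code.
Tamo and Barg~\cite{TB} apply a Tur\'an-type theorem to the graph of repairs.
Hao {\it et al.}~\cite{Hao} treat linear codes by building a special parity-check matrix.

The closest work to ours is that of Forbes and Yekhanin~\cite{FY}.
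They repeatedly fix a repair set to its most frequent value.
They record how many new positions each round fixes, check that these positions are distinct, bound the number of rounds, and apply the Singleton bound to the last nontrivial subcode.
Sequences of shortened codes also appear in recent bounds for codes over the integers~\cite{CGL} and in the rank metric~\cite{GLNZ}.
Both papers note that shortening preserves locality.

{\bf Our Contributions:}
We show that it is enough to analyze one round.
We take the pigeonhole step from~\cite{FY}, the padding of repair groups from~\cite{CM}, and the preservation of locality as in~\cite[Lemma 3.1]{CGL}.
What we add is the observation that the bound is {\it invariant} under one padded step, so that no set of symbols has to be constructed and no iterations have to be counted.
We have not found the proof in this form in the literature.

Throughout, $n,r,d,M,\alpha$ are positive integers, and sizes are measured in $q$-ary digits for some $q\ge2$.

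\begin{defin}
\label{def:lrc}
Let $\cA$ be an alphabet of size $q^\alpha$.
An $(n,r,d,M,\alpha)$-LRC is a set $\cC\subseteq\cA^n$ of at least $q^M$ codewords, such that distinct codewords differ in at least $d$ positions, and each coded symbol is a function of at most $r$ other coded symbols.
\end{defin}

\noindent{\it 1) A one-paragraph proof of the distance bound:}
Our main result is the proof of the following theorem, which is Theorem 1 of~\cite{PD}.
It assumes no linearity, no divisibility, and no structure on the repair sets.

\begin{intro_theo}
Every $(n,r,d,M,\alpha)$-LRC satisfies
$$d\le n-\ceil{\frac{M}{\alpha}}-\ceil{\frac{M}{r\alpha}}+2.$$
\end{intro_theo}

\noindent
The same induction applies when only the entropy of each symbol is bounded, when only an information set is locally repairable, and when repairs are adaptive.
\medskip

\noindent{\it 2) A short proof of achievability when $(r+1)|n$:}
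To make the whole trade-off self-contained, we also prove Theorem 2 of~\cite{PD}, without its assumption $r\le n-d$.

\begin{intro_theo}
Let $(r+1)|n$ and $d=n-\lceil M/\alpha\rceil-\lceil M/(r\alpha)\rceil+2\ge1$.
If $q$ is a prime power and $q^\alpha>\binom{n}{d-1}$, then there is an $\F_q$-linear $(n,r,d,M,\alpha)$-LRC with exactly $q^M$ codewords and minimum distance exactly $d$.
\end{intro_theo}

\noindent
Here a Gilbert--Varshamov argument~\cite{MS} replaces the flow-graph and the network coding theorems used in~\cite{PD}.
It is a deterministic variant of the random choice in~\cite[Lemma 14 and Theorem 17]{GHSY}.
For this part we claim no advance over the later literature: comparable field sizes appear in~\cite{Song}, and the explicit codes of~\cite{TB} need a field of size only about $n$ for most parameters.

Section~\ref{sec:prelim} relates Definition~\ref{def:lrc} to the model of~\cite{PD} and recalls the Singleton bound.
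Section~\ref{sec:bound} proves Theorem~\ref{theo:bound}, and Section~\ref{sec:achieve} proves Theorem~\ref{theo:achieve}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and ${\bf y}_\cS$ for the restriction of a word ${\bf y}$ to the positions in $\cS\subseteq[n]$.

\begin{defin}[Repair set]
A set $\cR\subseteq[n]\setminus\{i\}$ is a repair set for position $i$ if any two codewords that agree on $\cR$ also agree at $i$.
\end{defin}

\noindent
Locality $r$ means that every position has a repair set of size at most $r$.
A repair set remains one if we add to it any positions other than $i$.

In~\cite{PD}, a uniformly random file of size $M$ is encoded as $(Y_1,\ldots,Y_n)$, and the distance is the least number of erasures that leaves entropy below $M$.
The surviving symbols have entropy $M$ exactly when no two files give them the same values.
That distance is thus the minimum Hamming distance, and every LRC in the sense of~\cite{PD} satisfies Definition~\ref{def:lrc}.

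Finally, an $(n,r,d,M,\alpha)$-LRC has at least two codewords, so $d\le n$.
Its codewords remain distinct when the last $d-1$ positions are erased, so $q^M\le q^{\alpha(n-d+1)}$.
Since $n-d+1$ is an integer, this gives the Singleton bound~\cite{Singleton}
\begin{equation}
d\le n-\ceil{\frac{M}{\alpha}}+1.
\label{eq:singleton}
\end{equation}

\section{The Bound between Distance, Locality, and Storage Cost}
\label{sec:bound}

In this section, we reduce the bound for a file of size $M$ to the same bound for a file of size $M-r\alpha$.

\begin{theo}
\label{theo:bound}
Every $(n,r,d,M,\alpha)$-LRC satisfies
\begin{equation}
d\le n-\ceil{\frac{M}{\alpha}}-\ceil{\frac{M}{r\alpha}}+2.
\label{eq:bound}
\end{equation}
\end{theo}

\begin{proof}
We use induction on $M$.
If $M\le r\alpha$, then \eqref{eq:bound} is the Singleton bound \eqref{eq:singleton}.
Otherwise $n\ge M/\alpha>r$, so position $n$ has a repair set $\cR$ of size exactly $r$.
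Keep only the codewords that take the most frequent value on $\cR$; there are at least $q^{M-r\alpha}$ of them.
They all agree on the $r+1$ positions $\cR\cup\{n\}$, which we delete.
Deleting constant symbols changes no distance, and each remaining symbol is still a function of at most $r$ other remaining symbols.
We have obtained an $(n-r-1,r,d,M-r\alpha,\alpha)$-LRC, so by induction
\begin{align*}
d&\le (n-r-1)-\left(\ceil{\frac{M}{\alpha}}-r\right)-\left(\ceil{\frac{M}{r\alpha}}-1\right)+2\\
&= n-\ceil{\frac{M}{\alpha}}-\ceil{\frac{M}{r\alpha}}+2. \qedhere
\end{align*}
\end{proof}

\begin{rem}[Comparison with earlier proofs]
Three issues account for the length of the earlier arguments.
The first is that repair groups overlap.
Here a group is deleted before the next one is chosen, so overlaps never occur.
The second is that groups contribute different numbers of new symbols, which have to be summed.
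Here every step removes exactly $r+1$ positions and lowers $M$ by exactly $r\alpha$, so both ceilings shift by integers.
The third is that the last group may fit only in part.
Here that situation is the base case.
\end{rem}

The proof of Theorem~\ref{theo:bound} is complete.
The next three remarks show that it also works under weaker assumptions.

\begin{rem}[Symbols of bounded entropy]
The argument of~\cite{PD} uses the symbol size only through $H(Y_i)\le\alpha$, with entropies in base $q$.
To cover this reading, replace the pigeonhole step by conditioning.
Let $Y_1,\ldots,Y_n,Z$ be random variables with finitely many values, where $Z$ is initially constant.
Assume that $H(Y_i|Z)\le\alpha$ for all $i$ and $H(Y_1,\ldots,Y_n|Z)\ge M$.
Assume also that, given $Z$, each $Y_i$ is determined by at most $r$ others, and any collection of fewer than $d$ of the $Y_i$ is determined by the rest.
Then $d\le n$ and
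$$M\le H(Y_1,\ldots,Y_{n-d+1}|Z)\le(n-d+1)\alpha,$$
which is the base case.
If $M>r\alpha$, choose $\cR$ as above, replace $Z$ by $(Z,Y_\cR)$, and drop the $r+1$ variables $Y_{\cR\cup\{n\}}$, which are functions of the new $Z$.
The joint conditional entropy falls by $H(Y_\cR|Z)\le r\alpha$ and the other assumptions persist.
Hence \eqref{eq:bound} follows by the same induction.
\end{rem}

\begin{rem}[Information-symbol locality]
Suppose that only the positions in a set $\cI$ have locality $r$, and that any two distinct codewords differ somewhere in $\cI$.
Use a position of $\cI$ in place of position $n$.
The shortened code satisfies the same assumption with the surviving part of $\cI$, so \eqref{eq:bound} still holds.
With $M=k$ and $\alpha=1$, this gives \cite[Theorem 5]{GHSY} and \cite[Theorem 3.2]{FY}.
\end{rem}

\begin{rem}[Adaptive repair]
Suppose that a deterministic repair procedure reads at most $r$ other symbols, choosing each position after seeing the previous answers.
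Pad the procedure for position $n$ so that it always reads exactly $r$ distinct positions, and keep the codewords that give the most frequent sequence of answers.
These codewords are all read at the same $r$ positions, so they again agree on $r+1$ positions.
After the deletion, the other procedures simply skip the reads whose answers are now constant.
Hence \eqref{eq:bound} holds for adaptive repair as well.
\end{rem}

\section{Achievability of the Bound: Maximal Subcodes}
\label{sec:achieve}

In this section, we impose one parity check on each group of $r+1$ symbols, which provides locality.
We then take a maximal linear subcode with the required distance.

\begin{theo}
\label{theo:achieve}
Let $(r+1)|n$ and $d=n-\lceil M/\alpha\rceil-\lceil M/(r\alpha)\rceil+2\ge1$.
If $q$ is a prime power and $q^\alpha>\binom{n}{d-1}$, then there is an $\F_q$-linear $(n,r,d,M,\alpha)$-LRC with exactly $q^M$ codewords and minimum distance exactly $d$.
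\end{theo}

\begin{proof}
Set $Q=q^\alpha$, $k=\lceil M/\alpha\rceil$, $t=\lceil M/(r\alpha)\rceil$, and $m=n-d+1=k+t-1\le n$.
Partition $[n]$ into groups of size $r+1$, and let $\cP\subseteq\F_Q^n$ consist of the words that sum to zero on each group.
Every subcode of $\cP$ has locality $r$.

Since $k\le rt$, we have $m<(r+1)t$, so a set $\cS$ of $m$ positions contains at most $t-1$ whole groups.
Only these groups constrain the restriction of $\cP$ to $\cS$, and each imposes one equation.
The restriction therefore has dimension at least $m-(t-1)=k$.
Hence, for each ${\bf c}\in\cP$, at most a fraction $Q^{-k}$ of the words of $\cP$ agree with ${\bf c}$ on $\cS$.

Let $\cC$ be maximal among the $\F_Q$-subspaces of $\cP$ in which every nonzero word has fewer than $m$ zeros.
Every ${\bf v}\in\cP$ agrees with some word of $\cC$ on $m$ positions.
This is clear if ${\bf v}\in\cC$.
Otherwise, maximality gives a word $\lambda{\bf v}+{\bf c}$ with at least $m$ zeros, where $\lambda\ne0$ and ${\bf c}\in\cC$, and then ${\bf v}$ agrees with $-{\bf c}/\lambda$ at those zeros.
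Summing over all pairs $(\cS,{\bf c})$ and using $\binom{n}{m}=\binom{n}{d-1}<Q$, we get
$$1\le\binom{n}{m}\,|\cC|\,Q^{-k}<|\cC|\,Q^{1-k}.$$
As $|\cC|$ is a power of $Q$, it follows that $|\cC|\ge Q^k\ge q^M$.

Take an $\F_q$-subspace of $\cC$ of dimension $M$.
Its minimum distance is at least $n-m+1=d$ by the choice of $\cC$, and at most $d$ by Theorem~\ref{theo:bound}.
\end{proof}

\begin{rem}
The condition on the field holds for every $\alpha$ once $q>\binom{n}{d-1}$.
It also holds for $q=2$, that is, with sizes measured in bits, whenever $\alpha\ge n$.
\end{rem}

\section{Conclusions}

The distance bound for locally repairable codes is unchanged when one padded repair group is shortened away, and it equals the Singleton bound once $M\le r\alpha$.
These two facts prove it for all codes, linear or nonlinear.
A maximal subcode of a product of single parity-check codes attains the bound whenever it is positive, $r+1$ divides $n$, and the field is large enough.

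\end{document}
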